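\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\pf}[1]{\langle\,#1\,\rangle}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Ini}{\mathit{Ini}}
\newcommand{\Fin}{\mathit{Fin}}
\newcommand{\pa}{\mathrm{par}}
\newcommand{\naf}{\mathit{not}\,}
\begin{document}

\title{The representation problem for abductive\\ knowledge base updates is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
In the abductive framework of Sakama and Inoue, a derived fact is inserted or deleted by an inclusion-minimal change of the variable rules of a logic program. This paper asks which update operators are obtained in this way. We prove that the question is undecidable. Given an operator on a finite propositional language which satisfies all the Katsuno--Mendelzon postulates, no algorithm can tell whether some finite extended disjunctive program implements its insertions and deletions of atoms. Hence no recursively enumerable list of effectively checkable postulates characterizes the implementable operators, and the number of variable rules they need has no computable bound. The same holds for nonrecursive normal programs with integrity constraints. Next, we consider the weaker task of reproducing a given set of visible transitions. Its solvability is undecidable also for {\em definite programs\/} and for {\em theory updates\/} by observations. By contrast, view updates which minimize the number of changes have a simple representation theorem when integrity constraints are allowed.
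\end{abstract}

\section{Introduction}\label{sec:1}

\subsection{Update procedures and update postulates}

An update of a knowledge base can be described in two ways. The first is by a procedure. In a {\em view update}, a user asks for a derived fact to be inserted or deleted, and the system changes the underlying rules and facts as little as possible to meet the request. Sakama and Inoue \cite{SI03} formulate such updates as extended abduction in arbitrary extended disjunctive programs. They also treat {\em theory updates\/} in the same framework, and compute both by answer sets.

The second way is by {\em postulates}, which say how the visible beliefs may change. The standard postulates for update are those of Katsuno and Mendelzon \cite{KM91}. The link between a procedure and a set of postulates is a {\em representation theorem}: an operator satisfies the postulates iff it is produced by some instance of the procedure.

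Sakama and Inoue leave this link open. They set the Katsuno--Mendelzon postulates aside, since these were designed for monotonic theories \cite[Section~7.4]{SI03}. It is then natural to look for the postulates which do characterize abductive updates.

\subsection{The representation problem}

The user of a view sees finitely many atoms. The variable rules behind them are hidden, and there may be any number of them. What the user can observe is a finite table, which lists the truth assignments that may follow when a given atom is inserted or deleted under a given truth assignment. The {\em representation problem\/} is to decide whether such a table comes from some knowledge base. It is also a design problem, since it asks whether a desired update behavior can be obtained by writing suitable rules and integrity constraints.

A representation theorem of the usual kind solves this problem, because its postulates can be checked on a finite language. This remains so for infinite schemes of postulates, such as the loop conditions which characterize distance-based revision \cite{LMS01}.

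\subsection{The results of this paper}

We show that abductive updates have no such theorem. Programs are finite and propositional throughout, and a request inserts or deletes a single atom.

Our main result (Theorem~\ref{th-main}) is that the representation problem for view updates is undecidable, even for operators satisfying all the Katsuno--Mendelzon postulates. It holds for every class of programs between the nonrecursive normal programs with integrity constraints and the extended disjunctive programs. Earlier limitative results on representation exclude finite lists of postulates of a prescribed form \cite{Sch04,BN06,TY15}. Ours excludes every recursively enumerable list of effectively checkable postulates (Corollary~\ref{cor-main}).

The proof has two parts. First, inclusion-minimality can force a state of one kind to lie between any two states of two other kinds, and we encode the word problem for groups by such conditions. Second, we turn a model of these conditions into a knowledge base in which states that look alike also behave alike.

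We then consider the weaker requirement that the transitions of all states, taken together, form the given table. In this form the problem is undecidable also for programs without integrity constraints, for definite programs, and for theory updates by observations. Finally, we give a representation theorem for view updates of minimum cardinality. Thus the choice between the two usual notions of minimal change determines whether view updates in this framework can be characterized.

Section~\ref{sec:2} fixes the definitions. Section~\ref{sec:3} encodes the word problem, and Section~\ref{sec:4} proves the main result. Sections~\ref{sec:5} and~\ref{sec:6} treat restricted programs and theory updates, and Section~\ref{sec:7} treats minimum cardinality. Section~\ref{sec:8} discusses related work, and Section~\ref{sec:9} concludes.

\section{Preliminaries}\label{sec:2}

\subsection{Knowledge bases and view updates}

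A {\em program\/} is a finite propositional extended disjunctive program (EDP) under the answer set semantics \cite{GL91}. It is {\em consistent\/} if it has a consistent answer set. We write $P\models g$ if $g$ belongs to every answer set of $P$.

A {\em knowledge base\/} is a pair $\pf{P,V}$ of disjoint programs, where $P$ is invariable and $V$ is the set of variable rules. A {\em state\/} is a set $s\subseteq V$ such that $P\cup s$ is consistent. Let $G$ be a finite set of {\em view atoms}. Subsets of $G$ are called {\em profiles}, and the profile of a state $s$ is
\[ \pi(s)=\{\,g\in G\mid P\cup s\models g\,\}. \]
A {\em request\/} is an {\em insertion\/} $+g$ or a {\em deletion\/} $-g$ with $g\in G$. A profile $\alpha$ {\em satisfies\/} $+g$ if $g\in\alpha$, and satisfies $-g$ otherwise. A state satisfies a request if its profile does. We write $\sd$ for symmetric difference.

\begin{definition}[view updates]
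A state $t$ is a {\em result\/} of a request $L$ at a state $s$ if $t$ satisfies $L$ and no state $t'$ with $s\sd t'\subsetneq s\sd t$ satisfies $L$.
\end{definition}

This is the view update of \cite[Definition~4.1]{SI03}. The results of insertions correspond to minimal skeptical explanations, and those of deletions to minimal credulous anti-explanations.

For sets $u$ and $v$, put
\[ [u,v]=\{\,x\mid u\cap v\subseteq x\subseteq u\cup v\,\}=\{\,x\mid u\sd x\subseteq u\sd v\,\}. \]
A member of $[u,v]$ is {\em between\/} $u$ and $v$, and {\em strictly\/} so if it differs from both. Betweenness is preserved by the translations $x\mapsto x\sd s$, and $x,y\in[u,v]$ implies $[x,y]\subseteq[u,v]$. Write $x\le_s y$ if $x\in[s,y]$. This is a partial order with least element $s$. If $x\le_s y$, then $[x,y]$ consists of the sets $z$ with $x\le_s z\le_s y$.

Thus $t$ is a result of $L$ at $s$ iff $t$ is the only state in $[s,t]$ which satisfies $L$. By finiteness, for any states $u$ and $v$,
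\[ \mbox{if $v$ satisfies $L$, then $[u,v]$ contains a result of $L$ at $u$.} \tag{$\dag$} \]

A knowledge base is {\em flat\/} if $V$ is a set of atoms outside $G$, the head of each rule in $P$ is a view atom or is empty, and the bodies contain only literals $v$ and $\naf v$ with $v\in V$. Such a $P$ is a nonrecursive normal program with integrity constraints.

\begin{prop}[realizing a family of sets]\label{prop-flat}
Let $M$ be a family of subsets of a finite set $V$, and let $\pi:M\to 2^G$. Then some flat knowledge base has the states $M$ and the profile map $\pi$. If $M=2^V$, it needs no integrity constraints.
\end{prop}
\begin{proof}
Regard $V$ as a set of new atoms. For $x\subseteq V$, let $B_x$ be the body consisting of $v$ for $v\in x$ and $\naf v$ for $v\in V\setminus x$. Take the rules $g\leftarrow B_x$ for $x\in M$ and $g\in\pi(x)$, and the constraints $\leftarrow B_x$ for $x\notin M$.
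\end{proof}

\subsection{Tables and update operators}

\begin{definition}[tables]
A {\em table\/} over $G$ is a pair $(A,\delta)$, where $A\subseteq 2^G$ and $\delta(\alpha,L)\subseteq A$ for each $\alpha\in A$ and each request $L$. Suppose that $A$ is the set of profiles of the states of a knowledge base $K$. Let $\delta_K(s,L)$ be the set of profiles of the results of $L$ at $s$.
\begin{enumerate}
\item $K$ {\em implements\/} the table if $\delta_K(s,L)=\delta(\pi(s),L)$ for every state $s$ and every request $L$.
\item $K$ {\em induces\/} the table if each $\delta(\alpha,L)$ is the union of the sets $\delta_K(s,L)$ with $\pi(s)=\alpha$.
\end{enumerate}
\end{definition}

Every knowledge base induces exactly one table. It implements that table iff the possible visible outcomes of a request depend only on the current profile.

\begin{example}
Let $P=\{\,p\leftarrow a,\;\; q\leftarrow a,b\,\}$, $V=\{a,b\}$ and $G=\{p,q\}$. The states $\emptyset$ and $\{b\}$ both have the empty profile. Inserting $p$ gives the profile $\{p\}$ at the first and $\{p,q\}$ at the second. So the induced table has $\delta(\emptyset,+p)=\{\{p\},\{p,q\}\}$, but this knowledge base does not implement it.
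\end{example}

Katsuno and Mendelzon \cite{KM91} prove the following. An operator $\diamond$ on the formulas over $G$ satisfies their postulates (U1)--(U8) iff for each $\alpha\subseteq G$ there is a partial order $\preceq_\alpha$ on $2^G$, with least element $\alpha$, such that
\[ \mathrm{Mod}(\psi\diamond\mu)=\bigcup_{\alpha\in \mathrm{Mod}(\psi)}\min(\mathrm{Mod}(\mu),\preceq_\alpha). \]
We call such a $\diamond$ a {\em KM operator}, and take it to be given by these orders. Its table has $A=2^G$, and $\delta(\alpha,L)$ is the set of $\preceq_\alpha$-minimal profiles satisfying $L$. A knowledge base implements (resp.\ induces) a KM operator if it implements (resp.\ induces) this table.

\begin{example}
Let $G=\{p,q\}$. In $\preceq_\alpha$, put $\alpha$ first, $G\setminus\alpha$ second, and the other two profiles above these. Then each request which changes anything changes both atoms. No knowledge base induces this KM operator. To see this, choose states $s$ and $t$ with profiles of even and odd size, respectively, such that $|s\sd t|$ is least. No state is strictly between them, and their profiles differ in one atom. So $t$ is a result at $s$ of a request which changes only that atom.
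\end{example}

\section{Blocking systems}\label{sec:3}

In this section we isolate the combinatorial problem behind our results and prove it undecidable.

\subsection{Models and ordered models}

\begin{definition}[blocking systems]
A {\em blocking system\/} consists of a finite set $C$ of {\em colors}, disjoint sets $\Ini,\Fin\subseteq C$ of {\em initial\/} and {\em final\/} colors, and a set of {\em conditions\/} $(a,c,Z)$, where $a\neq c$ are colors and $Z\subseteq C\setminus\{a,c\}$.
\begin{enumerate}
\item A {\em model\/} is a finite family $M$ of finite sets, colored by $C$, in which an initial and a final color occur. For every condition $(a,c,Z)$ and all $u,v\in M$ with colors $a,c$, some member of $M\cap[u,v]$ must have its color in $Z$.
\item An {\em ordered model\/} is a finite poset, colored by $C$, in which an element of initial color lies below an element of final color. For every condition $(a,c,Z)$ and all $u<v$ with colors $a,c$, some $x$ with $u<x<v$ must have its color in $Z$.
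\end{enumerate}
\end{definition}

A model becomes an ordered model under $\le_s$, where $s$ is any member of initial color.

We use the theorem of Novikov and Boone \cite{Nov55,Boo59}: given a finite presentation of a group $\Gamma$ and a word $w$, it is undecidable whether $w=1$ in $\Gamma$. From such an instance we compute a blocking system ${\cal B}_w$.

\subsection{Encoding the word problem}

Words are formed from the generators and their inverses, and $\varepsilon$ is the empty word. We count $xx^{-1}$ and $x^{-1}x$ among the relators, for each generator $x$. Then $w=1$ iff $w$ can be turned into $\varepsilon$ by inserting and deleting relators. Let $\Sigma$ be the set of words of length at most $\ell$, where $\ell$ bounds the lengths of $w$ and of the relators.

A {\em tile\/} is a quadruple $(b,r,l,t)\in\Sigma^4$ such that the word $lt$ is identical to $br$, or arises from it by inserting or deleting one relator. Its entries label the bottom, right, left and top sides of a unit square. For every tile, $br=lt$ holds in $\Gamma$.

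A color of ${\cal B}_w$ consists of a {\em position\/} in $\mathbb{Z}_3^2$, a tile, and a set of {\em flags\/} from $\{\mathsf{S},\mathsf{N},\mathsf{W},\mathsf{E}\}$. It is initial if its flags are exactly $\mathsf{S},\mathsf{W}$, and final if they are exactly $\mathsf{N},\mathsf{E}$. We write $b(c),r(c),l(c),t(c)$ for the entries of the tile of $c$.

A color $c'$ is an {\em east neighbor\/} of $c$ if the following hold.
\begin{itemize}
\item Its position is that of $c$ plus $(1,0)$, and $l(c')=r(c)$.
\item The two colors agree on the flags $\mathsf{S}$ and $\mathsf{N}$.
\item If they have $\mathsf{N}$, then $b(c)=\varepsilon$.
\item If they have $\mathsf{S}$, then $c$ lacks $\mathsf{E}$, and $b(c)$ is $w$ when $c'$ has $\mathsf{E}$ and is $\varepsilon$ otherwise.
\end{itemize}
A color $c'$ is a {\em north neighbor\/} of $c$ if the following hold.
\begin{itemize}
\item Its position is that of $c$ plus $(0,1)$, and $b(c')=t(c)$.
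\item The two colors agree on the flags $\mathsf{W}$ and $\mathsf{E}$.
\item If they have $\mathsf{W}$ or $\mathsf{E}$, then $l(c)=\varepsilon$.
\end{itemize}
Two colors are {\em adjacent\/} if one is an east or north neighbor of the other. The conditions of ${\cal B}_w$ are as follows.
\begin{description}
\item[(B1)] $(a,c,C\setminus\{a,c\})$, whenever $a$ and $c$ are distinct and not adjacent.
\item[(B2)] $(a,c,Z)$, whenever $a$ and $c$ have positions $(x,y)$ and $(x',y')$ with $x\ne x'$ and $y\ne y'$. Here $Z$ is the set of all colors with position $(x,y')$, or the set of all colors with position $(x',y)$. Both conditions are included.
\end{description}

\begin{lem}[from a derivation to a model]\label{lem-complete}
If $w=1$ in $\Gamma$, then ${\cal B}_w$ has a model consisting of all subsets of a finite set $V$, in which $\emptyset$ has an initial color and $V$ has a final color.
\end{lem}
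\begin{proof}
A {\em row\/} is a map $\mathbb{Z}\to\Sigma$ whose entries are almost all $\varepsilon$. A {\em move\/} replaces two consecutive entries $(b,r)$ by $(l,t)$, where $(b,r,l,t)$ is a tile. Moves are reversible, and they can split an entry or shift it into an empty place. So any two rows which spell the same word are connected by moves. A relator can be inserted after opening a gap of two empty entries. Hence finitely many moves turn a row with the single entry $w$ into the empty row.

Let $T$ be twice the number of these moves. Place $w$ at index $n-1$. The moves then touch only indices in $\{n-m,\ldots,n+m\}$, for some $m\ge1$ independent of $n$. Take $n>m+T$. Since $(b,r,b,r)$ is always a tile, there are rows $\rho_j$ $(j\in\mathbb{Z})$ such that
\begin{itemize}
\item $\rho_{j+1}$ arises from $\rho_j$ by applying a tile to each pair of indices $(h-1,h)$ with $h\equiv j \pmod 2$;
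\item $\rho_j$ is the starting row for $j\le0$ and is empty for $j\ge T$;
\item $\rho_j(h)=\varepsilon$ whenever $|h-n|>m$.
\end{itemize}
In the grid $\mathbb{Z}^2$, label the edge going east from $(x,y)$ by $\rho_{y-x-1}(x+y)$, and the edge going north by $\rho_{y-x}(x+y)$. Put $j=y-x-1$ and $h=x+y+1$. The unit square with lower left corner $(x,y)$ then carries
\[ (\rho_j(h-1),\,\rho_j(h),\,\rho_{j+1}(h-1),\,\rho_{j+1}(h)), \]
which is a tile.

Consider the boundary of $\{0,\ldots,n\}^2$. The south and east sides are read from the starting row. So the last edge of the south side has label $w$, and their other edges have label $\varepsilon$. The labels on the west and north sides are $\rho_y(y)$ and $\rho_{n-x-1}(n+x)$, which are $\varepsilon$ because $n>m+T$.

Color each point of $\{0,\ldots,n\}^2$ by its coordinates modulo $3$, the tile whose lower left corner it is, and the flags of the sides on which it lies. Neighboring points receive adjacent colors.

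Let $V$ be the disjoint union of two $n$-element sets $V_1$ and $V_2$. Give $u\subseteq V$ the color of its {\em image\/} $(|u\cap V_1|,|u\cap V_2|)$. Every grid point in the rectangle spanned by the images of $u$ and $v$ is the image of a set in $[u,v]$. Indeed, within each $V_i$ separately we can pass from $u$ to $v$ by changing one element at a time. The corners of the rectangle give (B2). For (B1), take a point of the rectangle next to the image of $u$. Its color is adjacent to $a$, and so differs from both $a$ and $c$.
\end{proof}

An arbitrary ordered model need not resemble a grid. The next proof extracts enough of a grid from its longest chains.

\begin{lem}[from an ordered model to an equation]\label{lem-sound}
If ${\cal B}_w$ has an ordered model, and in particular if it has a model, then $w=1$ in $\Gamma$.
\end{lem}
\begin{proof}
Give the step from a color $c$ to an east neighbor the {\em value\/} $b(c)\in\Gamma$, and the step to a north neighbor the value $l(c)$. The reverse steps get the inverse values. The positions determine which case applies. The value of a walk through adjacent colors is the product of the values of its steps.

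Suppose that $c_1$ and $c_2$ are east and north neighbors of $c_0$, respectively, and that $c_3$ is a north neighbor of $c_1$ and an east neighbor of $c_2$. The walk $c_0c_1c_3c_2c_0$ has value $brt^{-1}l^{-1}=1$, where $(b,r,l,t)$ is the tile of $c_0$. So the two routes between opposite corners of such a square have equal values.

Fix elements $s<s'$ of initial and final color. A {\em chain\/} is a sequence $s=u_0<u_1<\cdots<u_k=s'$ in which consecutive elements have different colors. Chains exist and have bounded length. In a longest chain consecutive colors are adjacent, because otherwise (B1) would give a longer one. So every longest chain has a value.

Suppose that in a longest chain one of the steps at $u_i$ is horizontal and the other is vertical. The positions of $u_{i-1},u_i,u_{i+1}$ are three corners of a square. By (B2), some $v$ with $u_{i-1}<v<u_{i+1}$ has the fourth corner as its position. Replacing $u_i$ by $v$ gives a chain of the same length. This chain is also longest, so the color of $v$ is adjacent to those of $u_{i-1}$ and $u_{i+1}$. The replacement therefore exchanges a horizontal and a vertical step, and it preserves the value.

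By repeated exchanges we obtain two longest chains of equal value. In the first all vertical steps precede all horizontal ones, and in the second the order is reversed.

In the first chain, all colors of the vertical part have $\mathsf{W}$, since $s$ has it. All colors of the horizontal part have $\mathsf{N}$, since $s'$ has it. So the value is $1$.

In the second chain, all colors of the vertical part have $\mathsf{E}$, and this part has value $1$. All colors of the horizontal part have $\mathsf{S}$. Put $f(c)=w$ if $c$ has $\mathsf{E}$, and $f(c)=1$ otherwise. A step from $c$ to $c'$ in this part has value $f(c)^{-1}f(c')$, whichever its direction. The part starts without $\mathsf{E}$ and ends with $\mathsf{E}$, so its value is $w$. Hence $w=1$.
\end{proof}

\section{View updates}\label{sec:4}

In this section we prove the main result. Section~\ref{sec:4.1} expresses ${\cal B}_w$ by conditions on a table. Section~\ref{sec:4.2} turns a model into a knowledge base which implements a table, and Section~\ref{sec:4.3} shows that this table belongs to a KM operator.

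\subsection{Expressing a blocking system by a table}\label{sec:4.1}

Let $C$ be the set of colors of ${\cal B}_w$, and put
\[ G=\{\,g_Y\mid Y\subseteq C\,\}\cup\{e\},\qquad \sigma=G\setminus\{e\},\qquad \tau=\{e\}. \]
We identify each color $c$ with the profile $\{\,g_Y\mid c\in Y\,\}$. Neither $\sigma$ nor $\tau$ is a color, since $g_\emptyset\in\sigma$ and $e\in\tau$. Consider the following conditions on a table $(2^G,\delta)$.
\begin{description}
\item[(S1)] $\tau\in\delta(\sigma,+e)$.
\item[(S2)] If $\alpha\subsetneq\sigma$ is not a color and $g\in\sigma\setminus\alpha$, then every profile in $\delta(\alpha,+g)$ contains $e$.
\item[(S3)] $\sigma\notin\delta(\tau,+g_{\Fin})$, and $\sigma\notin\delta(c,+g_{\Ini})$ for each $c\in\Fin$.
\item[(S4)] $c\notin\delta(a,+g_{Z\cup\{c\}})$ for each condition $(a,c,Z)$ of ${\cal B}_w$.
\end{description}

\begin{lem}[from a table to an equation]\label{lem-table}
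If some knowledge base induces a table $(2^G,\delta)$ satisfying {\rm (S1)--(S4)}, then $w=1$ in $\Gamma$.
\end{lem}
\begin{proof}
By (S1), there are states $s$ and $t$ with profiles $\sigma$ and $\tau$ such that $t$ is the only state in $[s,t]$ satisfying $+e$. Choose such a pair with $|s\sd t|$ least. Then $s$ is the only state in $[s,t]$ with profile $\sigma$.

Let $x$ be a state strictly between $s$ and $t$. Then $\pi(x)\subsetneq\sigma$. Suppose that $\pi(x)$ is not a color, and take $g\in\sigma\setminus\pi(x)$. By ($\dag$), $[x,s]$ contains a result of $+g$ at $x$. By (S2) this result satisfies $+e$, so it is $t$. This contradicts $x<_s t$. Hence every state strictly between $s$ and $t$ has a color as its profile.

By ($\dag$), $[s,t]$ contains a result $t'$ of $+g_{\Fin}$ at $t$. It differs from $t$, which does not satisfy the request, and from $s$ by (S3). So $t'$ has a final color. In the same way, $[s,t']$ contains a result $s'\ne s$ of $+g_{\Ini}$ at $t'$, and $s'$ has an initial color.

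Let $M$ be the set of states in $[s',t']$. Since $s<_s s'\le_s t'<_s t$, all members of $M$ have colors. Let $(a,c,Z)$ be a condition, and let $u,v\in M$ have colors $a,c$. By ($\dag$), $[u,v]$ contains a result of $+g_{Z\cup\{c\}}$ at $u$. This result is in $M$, and by (S4) its color is in $Z$. So $M$ is a model, and Lemma~\ref{lem-sound} applies.
\end{proof}

\subsection{Making a model uniform}\label{sec:4.2}

Suppose now that $w=1$, and let $2^V$ be the model of Lemma~\ref{lem-complete}. With two new elements $p$ and $q$, put
\[ M=2^V\cup\{\,\{p\},\;V\cup\{q\}\,\}. \]
Define $\pi:M\to2^G$ by the coloring on $2^V$, together with $\pi(\{p\})=\sigma$ and $\pi(V\cup\{q\})=\tau$.

Two members of $M$ with the same profile may behave differently. We remove the difference by overlaying many copies of $M$, so that each point plays the role of every member having its profile.

Let $Q$ be the set of all subsets of $V\cup\{p,q\}$. Extend $\pi$ to $Q$ by giving the sets outside $M$ a new value, {\em blank}. Regard a point of $Q^k$ as a subset of $k$ disjoint copies of $V\cup\{p,q\}$. A {\em line\/} in direction $i$ is obtained by fixing all coordinates except the $i$-th. Every point between two points of a line lies on that line.

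\begin{lem}[every point plays every role]\label{lem-roles}
There are $k$ and a map $f:Q^k\to\pi(Q)$ with the following property. For every $x\in Q^k$ and every $m\in Q$ with $\pi(m)=f(x)$, there is a direction $i$ such that
\[ f(y)=\pi(y_i\sd x_i\sd m) \]
for all $y$ on the line through $x$ in direction $i$.
\end{lem}
\begin{proof}
We use the Lov\'asz local lemma \cite{EL75}. It says that if each of finitely many events has probability at most $\lambda$ and is mutually independent of all but at most $d\ge1$ others, and $4\lambda d\le1$, then with positive probability none occurs.

Choose the values of $f$ independently and uniformly. Let $E_x$ be the event that the property fails at $x$. Fix $f(x)$ and $m$ with $\pi(m)=f(x)$. The $k$ lines through $x$ meet only in $x$. So they satisfy the equation independently, each with probability $\eta=|\pi(Q)|^{1-|Q|}$. Hence $E_x$ has probability at most $|Q|(1-\eta)^k$.

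The event $E_x$ depends only on the values on the lines through $x$. It is therefore mutually independent of the events $E_y$ for which $y$ differs from $x$ in three or more coordinates. At most $(k|Q|)^2$ events remain, and the local lemma applies for large $k$.
\end{proof}

Fix such $k$ and $f$. Let $R$ be the set of points which are not blank, with the profiles given by $f$. Call a line in direction $i$ {\em good\/} if there is $z\in Q$ such that $f(y)=\pi(y_i\sd z)$ on the line. The points of $R$ on a good line form a copy of $M$, with the same profiles and the same betweenness. By the lemma, for any $x\in R$ and $m\in M$ of equal profile, $x$ corresponds to $m$ on some good line. Good lines exist, so $R$ and $M$ carry the same profiles.

We have no control over pairs of points which are not on a common good line. The next construction puts a state with the profile $G$ between such pairs where necessary. That state satisfies every insertion, and so prevents an insertion from crossing the pair. Call a pair of profiles $\alpha,\beta$ {\em guarded\/} if neither contains $e$, or if $\{\alpha,\beta\}=\{\sigma,\tau\}$.

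\begin{lem}[a uniform knowledge base]\label{lem-uniform}
Some flat knowledge base implements the following table $(2^G,\delta)$. If $\alpha$ satisfies $L$, then $\delta(\alpha,L)=\{\alpha\}$. Otherwise, $\beta\in\delta(\alpha,L)$ iff $\beta$ satisfies $L$ and at least one of the following holds:
\begin{enumerate}
\item[\rm(a)] $L$ is a deletion;
\item[\rm(b)] the pair $\alpha,\beta$ is not guarded;
\item[\rm(c)] there are $m,m'\in M$ with profiles $\alpha,\beta$ such that no member of $M$ strictly between them satisfies $L$.
\end{enumerate}
\end{lem}
\begin{proof}
{\em Points.} Take three disjoint copies of $R$, and one isolated point for each profile which does not occur in $M$. These are the {\em base points}. Each copy and each isolated point is a {\em component}. For base points $u,v$ in the same copy of $R$, let $I(u,v)$ be the set of points of that copy between them. For all other base points put $I(u,v)=\{u,v\}$.

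Add a {\em midpoint\/} with profile $G$ for each unordered pair of distinct base points $u,v$ which have a guarded pair of profiles and do not lie on a common good line of one copy. For this midpoint $x$, put $\pa(x)=\{u,v\}$. For a base point $x$, put $\pa(x)=\{x\}$.

{\em States.} A {\em cut\/} is a map $H$ from all points to $\{0,1\}$ such that
\begin{itemize}
\item on each copy of $R$, it is constant, or indicates the presence of some fixed element, or indicates its absence;
\item at each midpoint $x$, it agrees with its value at some member of $\pa(x)$.
\end{itemize}
The choices on different components are independent. Represent a point $x$ by the set of cuts $H$ with $H(x)=1$. Then $x$ is between $y$ and $y'$ iff no cut has $H(y)=H(y')\neq H(x)$.

First, a base point $x$ is between base points $u,v$ iff $x\in I(u,v)$. The ``if'' part is immediate from the definition of cuts. Conversely, let $x\notin I(u,v)$. If $u$ and $v$ both lie in the component of $x$, some element separates $x$ from both. Otherwise at most one of them lies there. Separate $x$ from that one, if there is one, and give all other components the constant value $1-H(x)$.

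The value of a cut at each midpoint can be copied from either member of its pair, independently of the other midpoints. Consequently, for distinct points $x,y,y'$,
\begin{equation}\label{eq-between}
x \mbox{ is between } y \mbox{ and } y' \quad\mbox{iff}\quad
\pa(x)\subseteq\bigcap_{u\in\pa(y),\;v\in\pa(y')} I(u,v).
\end{equation}
Also, for $y\neq y'$ there are distinct $u\in\pa(y)$ and $v\in\pa(y')$. Some cut separates $u$ from $v$, and so some cut separates $y$ from $y'$. Thus distinct points are represented by distinct sets. By Proposition~\ref{prop-flat}, these sets are the states of a flat knowledge base. Every profile occurs in it.

{\em Results.} Let $y$ be a state with profile $\alpha$. If $\alpha$ satisfies $L$, then $y$ is the only result of $L$ at $y$. Suppose that $\alpha$ does not satisfy $L$ and that $\beta$ does.

Choose a base point $y'$ with profile $\beta$ as follows. If $\beta$ occurs in $M$, take $y'$ in a copy of $R$ disjoint from $\pa(y)$; this is possible because there are three copies. Otherwise take the isolated point. The intersection in (\ref{eq-between}) is $\{y'\}$ if $y$ is a midpoint, and $\{y,y'\}$ if $y$ is a base point. So the only state which can lie strictly between $y$ and $y'$ is their midpoint. It exists only if $\alpha,\beta$ is guarded, and it satisfies no deletion. Hence $y'$ is a result in cases (a) and (b).

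It remains to consider an insertion $L$ and a guarded pair $\alpha,\beta$. Neither profile is $G$, so $y$ and all states $y'$ with profile $\beta$ are base points. If $y$ and $y'$ are not on a common good line, their midpoint satisfies $L$, and $y'$ is not a result. If they are on a common good line, then $I(y,y')$ lies on that line and no pair of its points has a midpoint. By (\ref{eq-between}), the states between $y$ and $y'$ are then exactly those between them in this copy of $M$.

Therefore a result with profile $\beta$ implies (c). Conversely, suppose that $m,m'$ witness (c). Then $y$ lies in a copy of $R$, and it corresponds to $m$ on some good line. The point corresponding to $m'$ on that line is a result. In all cases the answer depends only on $\alpha$, $\beta$ and $L$.
\end{proof}

\subsection{Undecidability}\label{sec:4.3}

\begin{lem}[the table is that of a KM operator]\label{lem-km}
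The table of Lemma~\ref{lem-uniform} satisfies {\rm (S1)--(S4)}, and it is the table of a KM operator.
\end{lem}
\begin{proof}
The only member of $M$ satisfying $+e$ is $V\cup\{q\}$, so (c) gives (S1). The conditions (S2)--(S4) exclude guarded pairs under insertions which the first profile does not satisfy. It thus suffices to see that (c) fails. In (S2), the profile $\alpha$ does not occur in $M$. In (S3), $V$ is strictly between $V\cup\{q\}$ and $\{p\}$, and $\emptyset$ is strictly between $\{p\}$ and any member of final color. In (S4), (c) fails because $2^V$ is a model.

Call $(\alpha,\beta,L)$ an {\em exception\/} if $\beta$ satisfies $L$, $\alpha$ does not, and $\beta\notin\delta(\alpha,L)$. In an exception, $L$ is an insertion $+g$ and the pair $\alpha,\beta$ is guarded. Moreover $e\notin\beta$. Otherwise the exception would be $(\sigma,\tau,+e)$, contrary to (S1).

For an exception $(\alpha,\beta,+g)$, put $\beta^g=(G\setminus\beta)\cup\{g\}$. This profile contains $e$, and $+g$ is the only request satisfied by both $\beta$ and $\beta^g$. Neither of them is $\alpha$, since $g\notin\alpha$.

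Define $\prec_\alpha$ by putting $\alpha$ below every other profile, and $\beta^g\prec_\alpha\beta$ for each exception $(\alpha,\beta,+g)$. In the pairs of the second kind the lower profile contains $e$ and the upper one does not. Hence $\prec_\alpha$ is a strict partial order with least element $\alpha$. If $\alpha$ satisfies $L$, it is the only minimal profile which does. Otherwise, a profile $\beta$ satisfying $L$ fails to be minimal iff $(\alpha,\beta,L)$ is an exception. So these orders give the table.
\end{proof}

\begin{theorem}[undecidability of representation]\label{th-main}
Let ${\cal K}$ be any class of knowledge bases which contains the flat ones. It is undecidable whether a given KM operator is implemented by a member of ${\cal K}$. It is also undecidable whether it is induced by a member of ${\cal K}$.
\end{theorem}
\begin{proof}
Given a presentation of $\Gamma$ and a word $w$, compute ${\cal B}_w$ and $G$. List the finitely many KM operators over $G$ whose tables satisfy (S1)--(S4). If $w=1$, one of them is implemented, and hence induced, by a flat knowledge base (Lemmas~\ref{lem-uniform} and~\ref{lem-km}). If $w\ne1$, none is induced by any knowledge base (Lemma~\ref{lem-table}). An algorithm for either problem, run on the whole list, would decide whether $w=1$.
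\end{proof}

Call a list of postulates {\em effective\/} if it is recursively enumerable and an algorithm decides whether a given KM operator satisfies a given member. For instance, any recursively enumerable list of statements which quantify over the formulas of the finite language $G$ is effective, however often they iterate the operator.

\begin{cor}[no representation theorem]\label{cor-main}
\mbox{}
\begin{enumerate}
\item There is no effective list of postulates such that a KM operator is implemented by some knowledge base iff it satisfies every member of the list.
\item There is no computable function $h$ such that every implementable KM operator on $n$ atoms is implemented with at most $h(n)$ variable rules.
\end{enumerate}
\end{cor}
\begin{proof}
1. The implementable operators are recursively enumerable, since knowledge bases can be enumerated and their results computed. An effective list would make the other KM operators recursively enumerable as well, contrary to Theorem~\ref{th-main}.

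2. Given $h$, one could try all families of subsets of an $h(n)$-element set, with all profile maps. By Proposition~\ref{prop-flat}, this would decide implementability.
\end{proof}

\section{Restricted programs}\label{sec:5}

The construction of Section~\ref{sec:4.2} uses integrity constraints and negation as failure. In this section we show that neither is needed for the problem of inducing a table. The tables considered here need not come from KM operators.

\subsection{Programs without integrity constraints}\label{sec:5.1}

Let $G=\{\,g_Y\mid Y\subseteq C\,\}$, and identify colors with profiles as before. Consider the following conditions on a table $(A,\delta)$.
\begin{description}
\item[(T1)] Every profile in $A$ is a color.
\item[(T2)] $\delta(a,+g_{Z\cup\{c\}})\subseteq Z$ for each condition $(a,c,Z)$ of ${\cal B}_w$ with $a\in A$.
\item[(T3)] For some initial $a\in A$, the set $\delta(a,+g_{\Fin})$ contains a final color.
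\end{description}

\begin{theorem}[view updates without constraints]\label{th-free}
Let ${\cal K}$ be any class which contains the flat knowledge bases without integrity constraints. It is undecidable whether a given table is induced by a member of ${\cal K}$.
\end{theorem}
\begin{proof}
If $w=1$, apply Proposition~\ref{prop-flat} to the model of Lemma~\ref{lem-complete}. The induced table satisfies (T1), and it satisfies (T3) by ($\dag$). A result of $+g_{Z\cup\{c\}}$ at a state of color $a$ cannot have color $c$, since a state with color in $Z$ would lie strictly between the two. This gives (T2).

Conversely, if any knowledge base induces a table satisfying (T1)--(T3), its states form a model by ($\dag$), and so $w=1$. As there are finitely many tables over $G$, we conclude as in Theorem~\ref{th-main}.
\end{proof}

\subsection{Programs without negation as failure}

Call $\pf{P,V}$ {\em not-free\/} if negation as failure does not occur in $P\cup V$. Call it {\em definite\/} if it is flat and not-free and has no integrity constraints.

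In a not-free knowledge base, every subset $s$ of a state $t$ is a state, and $\pi(s)\subseteq\pi(t)$. This is because each consistent answer set of $P\cup t$ satisfies $P\cup s$, and so contains an answer set of it. Profiles therefore cannot vary periodically along an increasing sequence of states, and a different encoding is needed.

A {\em domino system\/} is a finite set $D$ with relations $D_h,D_v\subseteq D^2$. It {\em tiles a torus\/} if for some $m,n\ge1$ there is $\theta:\mathbb{Z}_m\times\mathbb{Z}_n\to D$ such that $(\theta(k,l),\theta(k+1,l))\in D_h$ and $(\theta(k,l),\theta(k,l+1))\in D_v$ for all $k,l$. This property is undecidable \cite{GK72}.

\begin{theorem}[view updates in definite programs]\label{th-definite}
Let ${\cal K}$ be any class of not-free knowledge bases which contains the definite ones. It is undecidable whether a given table is induced by a member of ${\cal K}$.
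\end{theorem}
\begin{proof}
Given a domino system, take the view atoms $\mathit{top}$, $r_i$, $r_i'$, $c_j$, $c_j'$ and $d_{ij}$, for $i,j\in\mathbb{Z}_2$ and $d\in D$. Call $r_0,r_1,c_0,c_1$ the {\em sorts}, and call a profile {\em bare\/} if it contains no sort. Consider the following conditions on a table $(A,\delta)$, where $\alpha$ ranges over $A$.
\begin{description}
\item[(D1)] Some profile in $A$ is bare, and some contains $\mathit{top}$, $r_0$ and $c_0$.
\item[(D2)] If $\alpha$ is bare and $g$ is a sort, then no profile in $\delta(\alpha,+g)$ contains $g'$ or another sort.
\item[(D3)] If $\alpha$ is bare, then no profile in $\delta(\alpha,+r_i')$ contains $c_0$ or $c_1$, and none in $\delta(\alpha,+c_j')$ contains $r_0$ or $r_1$.
\item[(D4)] If $\mathit{top}\in\alpha$, then every profile in $\delta(\alpha,-r_i')$ contains $r_{i+1}$, and every one in $\delta(\alpha,-c_j')$ contains $c_{j+1}$.
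\item[(D5)] If $r_i,c_j\in\alpha$, then $d_{ij}\in\alpha$ for some $d\in D$.
\item[(D6)] Let $r_i',c_j'\notin\alpha$ and $d_{ij}\in\alpha$. For $b\in D$, if $b_{i+1,j}\in\alpha$ then $(d,b)\in D_h$, and if $b_{i,j+1}\in\alpha$ then $(d,b)\in D_v$.
\end{description}
It suffices to show that a tiling of a torus gives a definite knowledge base inducing such a table, and that any not-free knowledge base inducing such a table gives a tiling of a torus.

Let $\theta$ be a tiling. By doubling the periods we may assume that $m$ and $n$ are even. Let $V$ consist of facts $x_k$ $(k\in\mathbb{Z}_m)$ and $y_l$ $(l\in\mathbb{Z}_n)$. For each $i$, the {\em $i$-pairs\/} $\{k,k+1\}$ with $k\equiv i\pmod 2$ partition $\mathbb{Z}_m$. Take the rules
\[
\begin{array}{ll}
r_i\leftarrow x_k & \mbox{if } k\equiv i \pmod 2,\\
r_i'\leftarrow x_k,\,x_{k'} & \mbox{if $k$ and $k'$ lie in different $i$-pairs},\\
d_{ij}\leftarrow x_k,\,y_l & \mbox{if } k\equiv i,\ l\equiv j \pmod 2 \mbox{ and } d=\theta(k,l).
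\end{array}
\]
Define $c_j$ and $c_j'$ from the facts $y_l$ in the same way, and derive $\mathit{top}$ from the conjunction of all of $V$. Only $\emptyset$ has a bare profile, and only $V$ entails $\mathit{top}$. The results in (D2) are singletons. Those in (D3) consist of two $x$'s or of two $y$'s. A state does not entail $r_i'$ iff its $x$'s lie in one $i$-pair, and likewise for $c_j'$. In particular, a result of $-r_i'$ at $V$ contains a whole $i$-pair. All six conditions follow.

Conversely, let a not-free knowledge base induce such a table. By (D1) and monotonicity, $\emptyset$ has a bare profile and some state $t$ entails $\mathit{top}$, $r_0$ and $c_0$. All subsets of $t$ are states. Let $s$ be a maximal subset of $t$ with a bare profile. For $x\in t\setminus s$, the state $s\cup\{x\}$ entails some sort $g$, and it is a result of $+g$ at $s$. By (D2) this sort is unique, and $s\cup\{x\}$ does not entail $g'$. Call $g$ the sort of $x$.

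If $s\subseteq u\subseteq t$ and $u$ entails a sort $g$, then $u\setminus s$ contains an element of sort $g$. Indeed, $[s,u]$ contains a result $v\ne s$ of $+g$ at $s$. By (D2) and monotonicity, every element of $v\setminus s$ has sort $g$.

Let $x$ have sort $r_i$. Extend $s\cup\{x\}$ to a maximal subset $u$ of $t$ which does not entail $r_i'$. Then $u$ is a result of $-r_i'$ at $t$, so it entails $r_{i+1}$ by (D4). Hence there is an element $x^+$ of sort $r_{i+1}$ such that $s\cup\{x,x^+\}$ does not entail $r_i'$. Define $y^+$ in the same way for each $y$ of sort $c_j$. Elements of sorts $r_0$ and $c_0$ exist, so each of these two successor maps has a cycle.

For $x$ of sort $r_i$ and $y$ of sort $c_j$, use (D5) to choose $\theta(x,y)=d$ such that $s\cup\{x,y\}$ entails $d_{ij}$. Put $u=s\cup\{x,x^+,y,y^+\}$. If $u$ entailed $r_i'$, then $[s,u]$ would contain a result of $+r_i'$ at $s$. By (D3) and monotonicity this result contains neither $y$ nor $y^+$, so $s\cup\{x,x^+\}$ would entail $r_i'$, which is false. Likewise $u$ does not entail $c_j'$. Now (D6), applied to $\pi(u)$, gives $(\theta(x,y),\theta(x^+,y))\in D_h$ and $(\theta(x,y),\theta(x,y^+))\in D_v$. So $\theta$ tiles the product of the two cycles.
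\end{proof}

\section{Theory updates}\label{sec:6}

In a theory update no rule of the current program is protected. Updating a program $P$ by a program $P'$ produces a maximal consistent subset of $P\cup P'$ which includes $P'$ \cite[Definition~5.2]{SI03}. We consider the case where $P'$ is a single observation, expressed by the constraint $\leftarrow\naf g$, and where this constraint is dropped once the update is made.

\begin{definition}[theory updates by observations]
A {\em result\/} of observing $g$ at a program $u$ is a maximal $v\subseteq u$ such that $v\cup\{\,\leftarrow\naf g\,\}$ is consistent. The {\em states\/} of a consistent program $P$ are the programs reachable from $P$ by zero or more observations of view atoms. The profile of a state $u$ is $\{\,g\in G\mid u\models g\,\}$. The table {\em induced\/} by $P$ is defined as before, with the observations $+g$ as its only requests.
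\end{definition}

The program $v\cup\{\,\leftarrow\naf g\,\}$ is consistent iff $v$ has a consistent answer set containing $g$. In particular, all states are consistent.

\begin{theorem}[undecidability for theory updates]\label{th-theory}
It is undecidable whether a given table of insertions is induced by the theory updates of some program by observations. The same holds for nonrecursive normal programs.
\end{theorem}
\begin{proof}
We again use (T1)--(T3). Suppose that a program induces a table satisfying them. Order its states by reverse inclusion. By (T3), a state of initial color lies below one of final color. Let $(a,c,Z)$ be a condition, and let states $u\supsetneq v$ have colors $a,c$. Put $g=g_{Z\cup\{c\}}$. Since $v$ is consistent and entails $g$, it extends to a result $x\subseteq u$ of observing $g$ at $u$. Then $x$ is a state, and its color is in $Z$ by (T2). So the states form an ordered model, and $w=1$ by Lemma~\ref{lem-sound}.

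Conversely, let $w=1$. Give each $s\subseteq V$ the color which $V\setminus s$ has in Lemma~\ref{lem-complete}. Let $\pf{P_0,V}$ be the knowledge base without constraints given by Proposition~\ref{prop-flat}, and put $P=P_0\cup V$. Each subset of $P$ has a unique answer set. No view atom occurs in a body, so adding rules of $P_0$ only enlarges this answer set. Hence no observation removes a rule of $P_0$, and the results of observing $g$ at $P_0\cup s$ are the programs $P_0\cup t$ with $t$ a maximal subset of $s$ entailing $g$. Conditions (T1)--(T3) now follow as in Theorem~\ref{th-free}, and we conclude in the same way.
\end{proof}

\section{Updates of minimum cardinality}\label{sec:7}

In this section we change the notion of minimality. A result of $L$ at $s$ is now a state $t$ satisfying $L$ for which $|s\sd t|$ is least. Knowledge bases are arbitrary, and in particular may have integrity constraints.

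Given a table $(A,\delta)$, form a directed graph whose vertices are the unordered pairs of distinct profiles in $A$. Draw an arc from $\{\alpha,\beta\}$ to $\{\alpha,\gamma\}$ for each request $L$ which is satisfied by $\beta$ and $\gamma$ but not by $\alpha$, and for which $\beta\in\delta(\alpha,L)$. Call this arc {\em strict\/} if $\gamma\notin\delta(\alpha,L)$. The last condition below adapts the loop condition of Lehmann, Magidor and Schlechta \cite{LMS01}.

\begin{theorem}[representation for minimum cardinality]\label{th-card}
A table $(A,\delta)$ is implemented by the minimum-cardinality updates of some knowledge base iff the following hold for all $\alpha\in A$ and all requests $L$:
\begin{enumerate}
\item every profile in $\delta(\alpha,L)$ satisfies $L$;
\item $\delta(\alpha,L)=\{\alpha\}$ if $\alpha$ satisfies $L$;
\item $\delta(\alpha,L)\ne\emptyset$ if some profile in $A$ satisfies $L$;
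\item no directed cycle of the graph contains a strict arc.
\end{enumerate}
In that case a flat knowledge base with one state per profile suffices. The conditions can be checked in time polynomial in the size of the table.
\end{theorem}
\begin{proof}
Suppose that the table is implemented. Conditions 1--3 are immediate. Let $d(\alpha,\beta)$ be the least value of $|s\sd t|$ over states with profiles $\alpha$ and $\beta$. Consider an arc from $\{\alpha,\beta\}$ to $\{\alpha,\gamma\}$ given by $L$, and take states $s,t$ with profiles $\alpha,\gamma$ which attain $d(\alpha,\gamma)$. The request $L$ has a result with profile $\beta$ at $s$, so $d(\alpha,\beta)\le d(\alpha,\gamma)$. If the arc is strict, $t$ is not a result and the inequality is strict. This gives condition~4.

Conversely, number the strongly connected components of the graph in topological order. By condition~4, this gives positive integers $d(\alpha,\beta)$ which do not decrease along arcs and increase along strict arcs. Let $m$ bound them. We build a set $s_\alpha$ for each $\alpha\in A$. For each pair $\{\alpha,\beta\}$, take $m-d(\alpha,\beta)$ elements belonging to $s_\alpha$ and $s_\beta$ only. Then add at least one private element to each set, so that all have the same size $k$. For $\alpha\ne\beta$,
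\[ |s_\alpha\sd s_\beta|=2\,(k-m+d(\alpha,\beta))>0. \]
By conditions 1--3 and the choice of $d$, the sets nearest to $s_\alpha$ among those whose profiles satisfy $L$ are exactly the $s_\beta$ with $\beta\in\delta(\alpha,L)$. Proposition~\ref{prop-flat} gives the knowledge base. The graph and its components are computable in polynomial time.
\end{proof}

Table~\ref{tab} collects our results.

\begin{table}[ht]
\caption{Results on the representation problem}\label{tab}
\begin{center}\small
\begin{tabular}{llll}\hline
Update & Programs & Task & Solvability\\ \hline\hline
view update & flat, or all EDPs & implement a KM operator & undecidable\\
view update & flat, or all EDPs & induce a KM operator & undecidable\\
view update & flat, no constraints & induce a table & undecidable\\
view update & definite, or not-free & induce a table & undecidable\\
theory update (observations) & normal, or all EDPs & induce a table & undecidable\\ \hline
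minimum cardinality & flat, or all EDPs & implement a table & in P\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Related work}\label{sec:8}

\subsection{Postulates for view updates and theory updates}

The updates studied here are those of Sakama and Inoue \cite{SI03}. Their complexity analysis takes a knowledge base as input and asks about its updates. We take the updates as input and ask for a knowledge base. On the level of states, a view update is Winslett's update \cite{Win88} restricted to the consistent states. The difficulty comes from the fact that the states are hidden.

Aravindan and Dung \cite{AD94} relate view updates to rationality postulates which refer to the base of the database. Boutilier \cite{Bou96} and Lobo and Uzc\'ategui \cite{LU96} connect abduction with belief change in propositional logic. Eiter et al.\ \cite{EFST02} test known postulates against updates by causal rejection, and Slota and Leite \cite{SL14} show that operators defined on SE-models conflict with basic properties of rule updates. These studies ask which postulates an operator satisfies, or which postulates are compatible. To our knowledge, the decidability of representation by view updates has not been considered before.

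\subsection{Limits of representation theorems}

The closest results concern belief revision. Lehmann et al.\ \cite{LMS01} characterize distance-based revision by a loop condition of unbounded length. Schlechta \cite{Sch04} and Ben-Naim \cite{BN06} show that, for distance operators, it cannot be replaced by finitely many universally quantified conditions. Tur\'an and Yaggie \cite{TY15} use finite model theory to exhibit classes of revision operators, defined by partial orders, which no finite set of postulates of a given form characterizes. These results leave room for infinite schemes and for other effective tests. Corollary~\ref{cor-main} excludes both for view updates.

Concrete minimal-change operators can be characterized when postulates may refer to the atoms whose change is minimized. For instance, Haret \cite{Har21} characterizes Dalal's operator by postulates which rename and flip atoms. This is consistent with our result, where postulates concern only the view.

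\subsection{Techniques}

Theorem~\ref{th-main} is similar in spirit to the theorem of Hirsch and Hodkinson \cite{HH01} that representability of finite relation algebras is undecidable. The tiled square in Lemma~\ref{lem-complete} is a van Kampen diagram drawn on a grid. Reductions from the word problem through the contractibility of loops are also known in distributed computing \cite{GK99,HR97}. Encoding a tiling by a product of rows and columns, as in Theorem~\ref{th-definite}, is a standard device for many-dimensional modal logics \cite{GKWZ03}. The steps specific to the present setting are the exchange argument on longest chains, which works for arbitrary sets of consistent states, and the uniform knowledge base of Section~\ref{sec:4.2}.

\section{Conclusion}\label{sec:9}

This paper asked which update operators are obtained by abduction in a logic program. For inclusion-minimal view updates the question is undecidable, even among the operators satisfying all the Katsuno--Mendelzon postulates. No effective addition to those postulates can therefore describe exactly what the user of a view may observe. For the problem of inducing a table, undecidability persists in definite programs and in theory updates by observations. When the number of changes is minimized instead, four simple conditions characterize the implementable tables.

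Two questions remain open. First, Theorem~\ref{th-main} uses integrity constraints, and we do not know whether implementation, as opposed to inducing a table, is undecidable without them. Second, our requests are single atoms, as in \cite{SI03}. If a KM operator must be implemented for all formulas as requests, the orders of Lemma~\ref{lem-km} no longer serve, and we do not know whether the problem is decidable.

\end{document}
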